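# Exact changepoint recovery by the shape-constrained quantile LASSO with a knot at every strike

Claude

*Autonomous unpublished manuscript*

**Abstract.** Option prices observed at $n$ strikes on $T$ dates form a panel of convex curves. The quantile fused LASSO estimates the curves and their changepoints by one convex program. We study this program under no-arbitrage constraints, with $T\le n^3$ and a linear spline knot at each of $n$ equispaced strikes. The errors are independent, identically distributed over time within a phase, and have regular densities. No moments are required. If consecutive jumps have different directions and exceed an explicit threshold, then for a suitable penalty every solution has exactly the true changepoints, with high probability. For phases of comparable length at least $n^{1/4+o(1)}$ and angles bounded away from zero, the threshold is optimal up to a constant, even among procedures that know the curves. This is an effect of the constraints: for an unchanging, uniformly convex curve, they lower the penalty needed to remove all false changepoints from at least order $\sqrt{Tn}$ to $\sqrt T\,(nT)^{1/10+o(1)}$. For fixed $T$, exact recovery is also proved under serial dependence.

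## 1. Introduction

Maciak [10] estimates a time-dependent option price function by combining the quantile loss, a group fused penalty in time, and monotonicity and convexity constraints in the strike. The appeal of the method is that it produces the curves and the changepoints in one step. The theorem in [10] gives consistency of the coefficients for a basis of fixed dimension. Two further claims are made there without proof. One is that the changepoints are detected consistently. The other is that the shape constraints regularize the fit well enough for a very large number of knots to do no harm.

The first claim is delicate even without constraints. The scalar fused LASSO locates changes approximately [7], but it fails to recover their pattern when successive jumps have the same sign [11, 13]. In fixed dimension, the quantile version does not underestimate the number of changes [4]. The exact number is obtained in [4, 12] with adaptive weights from a preliminary fit. Bleakley and Vert [2] let the dimension grow and analyze a single change. They suggest that several changes should be recoverable if their directions differ enough.

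The second claim does not follow from risk bounds for convex regression, such as those in [6]. These show that two fitted curves are close. To avoid a false changepoint, the two curves must be equal at all $n$ strikes.

We prove both claims for linear splines with a knot at every strike. The strikes are equispaced, the usual price and call-spread bounds are added to the constraints, and the remaining assumptions are listed in Section 3. There are three results.

- Theorem 1 gives exact recovery of any number of changepoints, without weights, smoothing or post-processing, provided consecutive jumps have different directions. For long, comparable phases and well separated directions, it needs only the jump size that would be necessary if the curves were known.
- Theorem 2 determines, up to a factor $n^{o(1)}$, the penalty at which false changepoints disappear for a uniformly convex curve. The constraints replace the dimension $n$ by $(nT)^{1/5}$.
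- Theorem 3 treats fixed $T$ with serially dependent errors, as in [10]. It also gives a design in which the unconstrained estimator fails for every penalty and every jump size.

The proof uses the primal–dual witness method [15] and the description of the convexity multipliers as twice-integrated residuals [5]. Two steps are, to our knowledge, new. We show that at each scale the multipliers are small in only about $(nT)^{1/5}$ places. We then distribute them unevenly over time, so that they cancel most of the noise elsewhere.

Section 2 defines the estimator, and Section 3 contains the main theorem. Section 4 examines the role of the constraints and short follow-up periods. The theorems are proved in the appendix.

## 2. Quantile fused LASSO with a knot at every strike

In the basis of hat functions, the coefficients of a linear spline are its values at the knots. The panel model of [10] then reads
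$$Y_{ti}=\beta^*_{ti}+\varepsilon_{ti},\qquad t=1,\dots,T,\quad i=1,\dots,n.$$
Let $\mathcal J=\{2,\dots,n-1\}$, and let $(Ab)_j=b_{j-1}-2b_j+b_{j+1}$ for $j\in\mathcal J$. A *kink* of $b$ is an index with $(Ab)_j>0$. In a suitable price unit, arbitrage-free call prices at equispaced strikes belong to
$$\mathcal C=\{b\in\mathbb R^n:\ Ab\ge0,\ \ b_1\le1,\ \ b_n\ge0,\ \ b_2-b_1\ge-1/n,\ \ b_n\le b_{n-1}\}.$$
These are the convex sequences with values in $[0,1]$ and increments in $[-1/n,0]$.

Write $\rho_\tau(u)=u(\tau-\mathbb 1\{u<0\})$, and let $\|\cdot\|$ be the Euclidean norm. The estimator $\hat\beta$ is any minimizer over $\mathcal C^T$ of
$$F(\beta)=\sum_{t=1}^T\sum_{i=1}^n\rho_\tau(Y_{ti}-\beta_{ti})+\lambda\sum_{t=2}^T\|\beta_t-\beta_{t-1}\|.\tag{1}$$
Here $\lambda$ corresponds to $n\lambda_n$ in [10]. The estimated changepoints form the set $\hat{\mathcal A}=\{t:\hat\beta_t\ne\hat\beta_{t-1}\}$.

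The true changepoints are $\mathcal A^*=\{t_1<\dots<t_K\}$, and we put $t_0=1$ and $t_{K+1}=T+1$. Phase $k\in\{0,\dots,K\}$ consists of the dates $t_k\le t<t_{k+1}$. It has length $L_k$ and true curve $f_k$. The extreme lengths are $L_{\min}$ and $L_{\max}$. For $K\ge1$ define
$$\delta=\min_k\|f_k-f_{k-1}\|,\qquad u_k=\frac{f_k-f_{k-1}}{\|f_k-f_{k-1}\|},\qquad \gamma=1\wedge\min_{1\le k<K}\big(1-\langle u_k,u_{k+1}\rangle\big).$$
Finally, let
$$D_k=(nL_k)^{1/5},\qquad D=(nL_{\max})^{1/5},\qquad \Lambda=\exp\{(\log\log n)^3\}=n^{o(1)}.$$

## 3. Changepoint recovery in the panel data model

We start with a strict form of the Karush–Kuhn–Tucker conditions.

**Lemma 1.** *Let $\beta\in\mathcal C^T$, and let $g_{ti}$ be a subgradient of $x\mapsto\rho_\tau(Y_{ti}-x)$ at $\beta_{ti}$. Suppose that $z_0,\dots,z_T\in\mathbb R^n$ satisfy $z_0=z_T=0$ and:*

*(a) for $1\le t<T$, $z_t=\lambda(\beta_{t+1}-\beta_t)/\|\beta_{t+1}-\beta_t\|$ if $\beta_{t+1}\ne\beta_t$, and $\|z_t\|<\lambda$ otherwise;*

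*(b) $\langle g_t+z_{t-1}-z_t,\,b-\beta_t\rangle\ge0$ for all $t$ and all $b\in\mathcal C$.*

*Then $\beta$ minimizes (1), and every changepoint of any minimizer is a changepoint of $\beta$.*

Indeed, for $\beta'\in\mathcal C^T$, the subgradient inequality and summation by parts give
$$F(\beta')-F(\beta)\ge\sum_{t<T}\big(\lambda\|\beta'_{t+1}-\beta'_t\|-\langle z_t,\beta'_{t+1}-\beta'_t\rangle\big).$$
Each term is nonnegative, and it is positive if $\beta'$ jumps where $\beta$ does not.

**Assumptions:**

**(A1)** The errors are independent. The law of $\varepsilon_{ti}$ depends only on $i$ and on the phase containing $t$.

**(A2)** $\mathbb P[\varepsilon_{ti}\le0]=\tau$. For a fixed $\kappa\in(0,1)$, each error has a density that is at most $1/\kappa$ everywhere and at least $\kappa$ on $[-\kappa,\kappa]$.

**(A3)** All $f_k$ belong to $\mathcal C$, and $2\le T\le n^3$. If $K\ge1$, then $\gamma>0$.

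Cauchy errors and heteroscedasticity across strikes are allowed. The condition $\gamma>0$ is the vector form of excluding staircases [2, 13].

**Theorem 1.** *Assume (A1)–(A3) and $K\ge1$. There are constants $C_1,n_0$, depending only on $\kappa$, with the following property. Let $n\ge n_0$ and $\alpha\in(0,1)$, and suppose that*
$$\lambda\ge\max\Big\{\frac{8L_{\max}}{\gamma}\sqrt{\log(4K/\alpha)},\ \sqrt{\frac{L_{\max}D\Lambda}{\gamma}}\Big\},\qquad \delta\ge\frac{C_1\lambda}{L_{\min}\sqrt\gamma}.\tag{2}$$
*Then, with probability at least $1-\alpha-1/n$, every minimizer of (1) satisfies*
$$\hat{\mathcal A}=\mathcal A^*\qquad\text{and}\qquad\|\hat\beta_t-f_k\|\le C_1\lambda/L_k\quad\text{for all } k\text{ and all }t\text{ in phase }k.$$

Suppose that all phases have length of order $L$, that $\gamma$ is bounded away from zero, and that $\lambda$ is of the smallest order allowed by (2). The condition on the root-mean-square jump becomes
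$$\frac{\delta}{\sqrt n}\ \gtrsim\ \sqrt{\frac{\log(4K/\alpha)}{n}}+\Lambda^{1/2}(nL)^{-2/5}.\tag{3}$$
Apart from $\Lambda^{1/2}$, the second term is the rate for estimating a convex function from $nL$ observations. Once $L\ge n^{1/4}\Lambda^{5/4}$, the first term dominates. That term cannot be improved.

**Proposition 1.** *Let the errors be independent standard normal, $\tau=1/2$, $L\ge3$ and $T=(K+1)L$. Let the curves alternate between the known constants $0$ and $\delta/\sqrt n\le1$. Suppose that a procedure returns $\mathcal A^*$ with probability at least $1-\alpha\ge3/4$ for every choice of $t_k\in\{kL,kL+1\}$. Then $\delta\ge c\sqrt{\log(4K/\alpha)}$ for a universal $c>0$.*

*Proof.* Under the uniform prior, the problem consists of $K$ independent tests between two Gaussian means at distance $\delta$. The Bayes probability of success is $\Phi(\delta/2)^K$. Hence $\Phi(-\delta/2)\le-K^{-1}\log(1-\alpha)\le 4\alpha/(3K)$, and the Gaussian lower tail bound gives the claim. ∎

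For unrestricted Gaussian mean vectors, merely detecting a change requires $L\delta^2\gtrsim\sqrt n$ in the worst case (cf. [9]). For fixed $K$ and $\alpha$, and $n^{1/4}\Lambda^{5/4}\le L\ll\sqrt n$, the constrained estimator dates changes exactly at sizes below this boundary.

## 4. The role of the constraints and short follow-up periods

The effect of the constraints is clearest when nothing changes.

**Theorem 2.** *Assume (A1)–(A3) and $K=0$, so that $D=(nT)^{1/5}$. There is $c=c(\kappa)>0$ such that the following statements hold with probability tending to one as $n\to\infty$.*

*(a) For every $\lambda\ge\sqrt{TD\Lambda}$, all minimizers of (1) are constant in time.*

*(b) If $Af_0\ge\kappa/n^2$ coordinatewise, then for every $\lambda\le c\sqrt{TD}$ no minimizer is constant in time.*

*(c) If $\mathcal C$ is replaced by $\mathbb R^n$, then for every $\lambda\le c\sqrt{Tn}$ no minimizer is constant in time.*

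For fixed $T$, the constraints thus lower the critical penalty from at least order $n^{1/2}$ to $n^{1/10+o(1)}$. By (b), they do not make the choice of $\lambda$ irrelevant.

For fixed $T$ we can also drop independence over time, replacing (A1) by:

**(A1′)** The vectors $(\varepsilon_{1i},\dots,\varepsilon_{Ti})$ are independent over $i$. Each has a joint density that is at least $\kappa$ on $[-\kappa,\kappa]^T$. The marginal law of $\varepsilon_{ti}$ depends only on $i$ and the phase.

**Theorem 3.** *Let $T$ be fixed and $K\ge1$, and assume (A2) and (A3).*

*(a) Under (A1′) there are $C_1,n_0$, depending only on $\kappa$ and $T$, with the following property. If $n\ge n_0$, $\lambda\ge n^{1/10}\Lambda/\gamma$ and $\delta\ge C_1\lambda/\sqrt\gamma$, then with probability at least $1-1/n$ every minimizer of (1) has $\hat{\mathcal A}=\mathcal A^*$.*

*(b) Assume (A1), $\mathcal A^*=\{2\}$ and $T\ge T_0(\kappa)$, and replace $\mathcal C$ by $\mathbb R^n$. Whatever the size of the jump, with probability tending to one there is no $\lambda>0$ for which a minimizer has $\hat{\mathcal A}=\mathcal A^*$.*

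Part (b) is a strong form of the boundary effect of the unweighted penalty noted in [2]. In the same design, the constrained estimator recovers root-mean-square jumps of size $n^{-2/5+o(1)}$.

## 5. Conclusion

Under the assumptions above, convexity does more than reduce the estimation error. It lets the fused penalty make entire curves exactly equal at a cost set by the effective dimension $(nT)^{1/5}$. One convex program can then date all changes, and for long, comparable phases with well separated jump directions it does so at the optimal order of signal strength.

The results have limits. They are asymptotic in $n$, and $\Lambda$ has not been optimized. The admissible range of $\lambda$ depends on unknown features of the signal. Serial dependence is covered only for fixed $T$. For phases shorter than $n^{1/4+o(1)}$, we do not claim that (3) is optimal among all procedures.

## Appendix A. Proof of Theorem 1

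Throughout, $n$ is large, and $c,C$ are positive constants that depend only on $\kappa$. Note that $\kappa^2\le\tau\le1-\kappa^2$. Besides the inequalities of Hoeffding and Bernstein, we use three known facts.

- The convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ have sup-norm $\epsilon$-entropy at most $C\epsilon^{-1/2}$ [3].
- Let a process have sub-Gaussian increments on a metric space of diameter $\Delta$ with covering numbers $N(s)$. With probability at least $1-2e^{-x^2}$, its oscillation is at most $C(\int_0^\Delta\sqrt{\log N(s)}\,ds+x\Delta)$ [14, Theorem 8.1.6].
- Take $m$ draws without replacement from a centered population contained in an interval of length one. The moment generating function of their sum at $x$ is at most $e^{mx^2/8}$ [8, Theorem 4].

### A.1. The oracle fit

Let $R_k(b)$ be the sum of $\rho_\tau(Y_{ti}-b_i)$ over all $i$ and all $t$ in phase $k$.

**Lemma 2.** *With probability at least $1-n^{-2}$, for all $k$ and all $b\in\mathcal C$,*
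$$R_k(b)-R_k(f_k)\ge cL_k\|b-f_k\|^2-CD_k.$$

*Proof.* For $|x|\le1$, (A2) gives
$$\mathbb E[\rho_\tau(\varepsilon-x)-\rho_\tau(\varepsilon)]=\int_0^x(\mathbb P[\varepsilon\le s]-\tau)\,ds\ge cx^2.$$
Since $\rho_\tau$ is 1-Lipschitz, the centered version of $R_k(b)-R_k(f_k)$ has sub-Gaussian increments in the metric $\sqrt{L_k}\|\cdot\|$. In this metric the $s$-entropy of $\mathcal C$ is at most $CD_k^{5/4}s^{-1/2}$. On the ball of radius $x$ around $f_k$, the centered process is therefore bounded by $C(D_k^{5/8}x^{3/4}+x\sqrt{\log n})$, except with probability $n^{-6}$. Take a union bound over the phases and the dyadic radii $1\le x\le2\sqrt{nL_k}$, and apply Young's inequality. ∎

The *oracle problem* minimizes (1) over sequences that are constant on the true phases. Let $(\hat f_k)$ be any solution. Replacing $\hat f_k$ by $f_k$ increases the penalty by at most $2\lambda\|\hat f_k-f_k\|$. On the event of Lemma 2, condition (2) therefore gives
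$$\|\hat f_k-f_k\|\le C\big(\lambda+\sqrt{L_kD_k}\big)/L_k\le C\lambda/L_k\le C\delta\sqrt\gamma/C_1.\tag{4}$$
For $b,b'\in\mathcal C$, the increments of $b-b'$ are at most $1/n$ in absolute value, so
$$\|b-b'\|^2\ge n\|b-b'\|_\infty^3/8.\tag{5}$$
Also $\delta\le\sqrt n$. For large $C_1$, it follows that for all $k$
$$\|\hat f_k-f_k\|_\infty\le\kappa/2,\qquad\|\hat f_k-\hat f_{k-1}\|\ge\lambda/L_{\min}.\tag{6}$$
Put $z^{(k)}=\lambda(\hat f_k-\hat f_{k-1})/\|\hat f_k-\hat f_{k-1}\|$ for $1\le k\le K$, and $z^{(0)}=z^{(K+1)}=0$. For large $C_1$, (4) gives $\|z^{(k)}/\lambda-u_k\|\le\sqrt\gamma/5$. Since $\|u_k-u_{k+1}\|\ge\sqrt{2\gamma}$,
$$\|z^{(k)}-z^{(k+1)}\|^2\ge\lambda^2\gamma,\qquad 0\le k\le K.\tag{7}$$

Let $\mathcal F$ be generated by the order statistics of the observations at each strike within each phase. The oracle problem depends on the data only through $\mathcal F$, and we fix an $\mathcal F$-measurable solution.

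When (6) holds, the oracle optimality conditions provide $\mathcal F$-measurable vectors $S\in\partial R_k(\hat f_k)$, $G\in\mathbb R^{\mathcal J}$ and $B$ for each phase, with
$$S+z^{(k)}-z^{(k+1)}=A^\top G+B,\qquad G\ge0,\qquad G_j(A\hat f_k)_j=0.\tag{8}$$
The vector $B$ comes from the four boundary constraints. It is supported on $\{1,2,n-1,n\}$ and satisfies $\langle B,b-\hat f_k\rangle\ge0$ for $b\in\mathcal C$.

Write $S=\sum_tg_t$, with subgradients $g_{ti}$ as in Lemma 1. Then $g_{ti}=\mathbb 1\{Y_{ti}<\hat f_{ki}\}-\tau$ unless $Y_{ti}=\hat f_{ki}$. Almost surely there is at most one such tie per strike and phase, and its subgradient is determined by $S$.

### A.2. The multipliers are rarely small

Fix a phase $k$ and write $L=L_k$. Let $N_i(y)$ be the number of dates in the phase with $Y_{ti}\le[y]_i$, where $[y]_i$ is the projection of $y$ onto $[f_{ki}-\kappa/2,f_{ki}+\kappa/2]$.

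The next lemma says that a twice-summed random sequence with arbitrary drift is unlikely to approach zero often without crossing it. Its proof uses the chain argument familiar from the Littlewood–Offord problem.

**Lemma 3.** *Let $J\subset\{1,\dots,n\}$ be an interval, let $P(j)$ and $y_i$ be deterministic, and put*
$$X(j)=P(j)+\sum_{i\in J}(j-i)_+N_i(y_i),\qquad j\in J.$$
*Cut $J$ into consecutive blocks of length $\ell\ge C\log n$, the last one possibly shorter. Let $a=c\sqrt{L\ell^3/\log n}$. The probability that $X\ge0$ on $J$ and that at least $m$ blocks contain a point with $X\le a$ is at most $6(2/3)^{m/2}$.*

*Proof.* Let $Z_q$ be the minimum of $X$ over block $q\ge3$. Write $\mathbb P_q$ for the probability given the data in the first $q-2$ blocks. We claim that
$$\mathbb P_q[0\le Z_q\le a]\le2\,\mathbb P_q[Z_q<0]+3n^{-2}.\tag{9}$$

Each indicator in $N_i(y_i)$ has mean in $[\kappa^2/2,1-\kappa^2/2]$. It can thus be generated as a fair coin with probability $\kappa^2$, and as another Bernoulli variable otherwise. Do this at the first $\lceil\ell/2\rceil$ strikes of block $q-1$. Except with probability $n^{-2}$, the number $Q$ of fair coins is at least $\kappa^2L\ell/4$.

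Condition on which indicators are coins and on all the other indicators. Order the coins uniformly at random, and set the first $U$ of them to one, where $U\sim\mathrm{Bin}(Q,1/2)$ is independent of the order. Given the order, $Z_q$ is a function of $U$ that increases by at least $\ell/2$ at each step.

Let $u_0$ be the first value at which this function is nonnegative. If there is none, the event on the left of (9) is empty. Otherwise, with $s=\lfloor2a/\ell\rfloor+1$,
$$\{Z_q<0\}=\{U<u_0\},\qquad\{0\le Z_q\le a\}\subset\{u_0\le U<u_0+s\}.$$
The choice of constants makes $s$ at most a small multiple of $\sqrt{Q/\log n}$. For $|u-Q/2|\le\sqrt{Q\log n}$, the ratios of consecutive binomial coefficients then give
$$\frac{\mathbb P[U=u]}{\mathbb P[U=u-s]}\le\big(1+C\sqrt{\log n/Q}\big)^s\le2.$$
The remaining values of $U$ have total probability at most $2n^{-2}$. This proves (9).

By (9), the variable $\mathbb 1\{Z_q\ge0\}(3/2)^{\mathbb 1\{Z_q\le a\}}$ has conditional mean at most $1+2n^{-2}$. It depends only on the first $q$ blocks. The product of these variables over even $q\ge3$ therefore has mean at most 2, and so does the product over odd $q\ge3$. On the event in the lemma, one of the two products is at least $(3/2)^{(m-2)/2}$. Markov's inequality finishes the proof. ∎

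Let $\mathcal P$ be the set of polynomials of degree at most three with coefficients in $n^{-10}\mathbb Z\cap[-n^{10},n^{10}]$. It has at most $n^C$ elements. By Bernstein's inequality, Lemma 3 and a union bound, the following two statements hold with probability at least $1-2n^{-2}$. They hold simultaneously for all phases, all intervals $J$, all $P\in\mathcal P$ and all affine $y^-,y^+\in\mathcal P$.

**(U1)** At most $C(L|J|\max_J|y^+-y^-|+\log n)$ observations of the phase satisfy $i\in J$ and $y^-(i)\le Y_{ti}\le y^+(i)$.

**(U2)** Take $y_i=y^+(i)$ in Lemma 3, with any $C\log n\le\ell\le n^2$. If $X\ge0$ on $J$, then at most $C\log n$ blocks contain a point with $X\le a$.

A *dyadic interval* of length $h=2^q$ is a set $\{mh+1,\dots,(m+1)h\}$ with $m\in\mathbb Z$. Call $j\in\mathcal J$ *$h$-low* if $G_j\le\sqrt L\,h^{3/2}\log n$. Let $\mathcal N_k(h)$ be the number of dyadic intervals of length $h$ that contain an $h$-low point. By (8), every kink of $\hat f_k$ is $h$-low for all $h$.

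**Lemma 4.** *If (6), (U1) and (U2) hold, then $\mathcal N_k(h)\le D_k\Lambda^{1/4}$ for all $k$ and all dyadic $h\ge2$.*

*Proof.* Put $p=z^{(k)}-z^{(k+1)}$ and $\nu=\sum_{|k'-k|\le1}A\hat f_{k'}$. Then $\nu\ge0$ and $\sum_j\nu_j\le3/n$. By (6), $\|p\|_\infty\le2L$ and $|Ap|\le2L\nu$.

The curve $b_i=(1-i/n)^2/2$ belongs to $\mathcal C$ and has $Ab\equiv n^{-2}$. Taking the inner product of (8) with $b-\hat f_k$ gives the crude bound $\sum_jG_j\le3n^3L\le 3n^6$.

Consider dyadic lengths $h\le H\le n$ with
$$H\le2h^{3/2},\qquad H^2\le2hn/D_k.$$
We show that
$$\mathcal N_k(h)\le C\log^2n\,\big(\mathcal N_k(H)+D_k\big).\tag{10}$$

Every $h$-low point is $H$-low, so it lies in one of $\mathcal N_k(H)$ intervals of length $H$. Intersect these intervals with $\mathcal J$, and set $v=h^{3/2}/(\sqrt LH^3)$. Cut each interval from left to right, ending a piece as soon as its $\nu$-mass exceeds $v$. The interior of every piece then has mass at most $v$. The number of pieces is at most
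$$\mathcal N_k(H)+\frac{3}{nv}\le\mathcal N_k(H)+C\sqrt{nL}\,D_k^{-3/2}=\mathcal N_k(H)+CD_k.$$
It suffices to show that the $h$-low points of one piece $J$ meet at most $C\log^2n$ dyadic intervals of length $h$. We may assume $|J|\ge3$.

On $J$, the sequences $\hat f_k$ and $p$ differ from their chords by at most $Hv$ and $2LHv$, respectively. Choose affine $y^\pm\in\mathcal P$ with $y^-\le\hat f_k\le y^+$ and $y^+-y^-\le Hv+n^{-8}$ on $J$. By (6), $\hat f_{ki}\le[y^+(i)]_i\le y^+(i)$. Hence (U1) gives
$$\sum_{i\in J}\big|S_i+\tau L-N_i(y^+(i))\big|\le C(LH^2v+\log n).$$

At interior points of $J$, (8) says that the second difference of $G$ is $S+p$. Summing twice, we see that on $J$ the sequence $G$ equals a cubic polynomial plus $\sum_{i\in J}(j-i)_+N_i(y^+(i))$, up to an error of at most
$$CH(LH^2v+\log n)\le C\sqrt L\,h^{3/2}\log n.$$
The crude bounds on $G$ and $p$ show that the coefficients of the cubic are $O(n^7)$. After adding a constant and rounding the coefficients, we obtain a sequence $X$ as in (U2) with
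$$G\le X\le G+C\sqrt L\,h^{3/2}\log n\quad\text{on }J.$$
In particular, $X\ge0$ on $J$. Take $\ell=\lceil C'h\log n\rceil$, with $C'$ so large that $X\le a$ at all $h$-low points. By (U2), these points lie in at most $C\log n$ blocks of length $\ell$. Each block meets at most $C\log n$ dyadic intervals of length $h$. This proves (10).

Finally, let $2^{q_0}\le n/D_k<2^{q_0+1}$. For $q\ge q_0$, trivially $\mathcal N_k(2^q)\le3D_k$. For $1\le q<q_0$, apply (10) with $h=2^q$ and $H=2^{q'}$, where
$$q'=q+\lceil\min(q,q_0-q)/2\rceil.$$
This iteration reaches $q_0$ in $O(\log\log n)$ steps. Thus $\mathcal N_k(h)\le(C\log^2n)^{C\log\log n}D_k\le D_k\Lambda^{1/4}$. ∎

### A.3. Distributing the multipliers over time

Relabel the dates of phase $k$ as $1,\dots,L$. For $0\le t\le L$, put
$$\xi_t=\sum_{s\le t}g_s-\frac tLS,\qquad\tilde t=\min(t,L-t).$$
Then $\xi_0=\xi_L=0$. Assume (6) and the conclusion of Lemma 4.

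For a dyadic interval $I$, let $3I$ be its union with its two neighbors of the same length. Call $I$ *free* if all of the following hold:

- $|I|\ge2$ and $3I\subset\mathcal J$;
- $3I$ contains no $|I|$-low point of phase $k$;
- $3I$ contains no kink of $\hat f_{k-1}$ or $\hat f_{k+1}$, where these exist.

Apply Lemma 4 to the three phases. For each length, at most $CD\Lambda^{1/4}$ dyadic intervals that meet $\{1,\dots,n\}$ are not free.

Let $\mathcal I$ be the family of maximal free intervals, as in a Whitney decomposition, and let $\mathcal U$ be the set of strikes that they do not cover. The parent of a member of $\mathcal I$ is not free. Neither is the dyadic interval of length two containing a point of $\mathcal U$. Hence
$$|\mathcal I|+|\mathcal U|\le\mathcal M:=CD\Lambda^{1/4}\log n.$$

We use an orthonormal basis $\mathcal B$ of $\mathbb R^n$ made of discrete multiwavelets [1].

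- The *coarse* vectors are the unit vectors at the points of $\mathcal U$ and, for each $I\in\mathcal I$, two vectors spanning the affine sequences on $I$.
- For each dyadic $J\subset I\in\mathcal I$ with $|J|\ge4$, there are two *fine* vectors. They are supported on $J$, affine on each half of $J$, and orthogonal to the affine sequences.

The basis is $\mathcal F$-measurable, and its members come from a deterministic family of $O(n)$ vectors.

**Lemma 5.** *Suppose in addition that, with $\sigma=C\sqrt{\log n}$,*
$$|\langle w,\xi_t-\xi_s\rangle|\le\sigma\sqrt{|t-s|}\qquad\text{for all }w\in\mathcal B\text{ and }0\le s,t\le L.\tag{11}$$
*Then there are $M_0,\dots,M_L\in\mathbb R^{\mathcal J}$, with $M_0=M_L=0$, such that*

*(i) $G/L+M_t-M_{t-1}\ge0$;*

*(ii) $M_t$ vanishes at all kinks of $\hat f_{k-1}$, $\hat f_k$ and $\hat f_{k+1}$;*

*(iii) $\|\xi_t-A^\top M_t\|^2\le\tilde t\,D\Lambda^{1/2}$.*

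*Proof.* Let $\omega_t=\min(t,L+1-t)^{-1/2}$ and $\varphi_t=\sum_{s=1}^t\omega_s$. Then
$$\varphi_L\le4\sqrt L,\qquad|\varphi_t-t\varphi_L/L|\le4\sqrt{\tilde t},\qquad|\varphi_t-\varphi_s|\ge\frac{d}{\sqrt{\tilde t+d}}\quad\text{if }d=|t-s|\ge1.$$

*Step 1: following the fine coefficients.* Let $w$ be a fine vector belonging to $J\subset I$. Put $\eta=|J|/|I|$ and $x^w_t=\langle w,\xi_t\rangle$, and define
$$\bar x^w_t=\min_{0\le s\le L}\big\{x^w_s+2\sigma\eta^{-1/2}|\varphi_t-\varphi_s|\big\}.$$
Then $|\bar x^w_t-\bar x^w_{t-1}|\le2\sigma\eta^{-1/2}\omega_t$. By (11),
$$0\le x^w_t-\bar x^w_t\le\sigma\max_{d\ge1}\Big(\sqrt d-\frac{2d}{\sqrt{\eta(\tilde t+d)}}\Big)_+\le\sigma\sqrt{\eta\tilde t}.$$
For the last inequality, the bracket is negative when $d\ge\tilde t$. When $d<\tilde t$, it is at most $\sqrt d-2d/\sqrt{2\eta\tilde t}\le\sqrt{\eta\tilde t}$. In particular, $\bar x^w_0=\bar x^w_L=0$.

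Since $w$ is orthogonal to the affine sequences, the vector $W^w_j=\sum_i(j-i)_+w_i$ is supported in $J$. It satisfies $A^\top W^w=w$ and $\|W^w\|_\infty\le|J|^{3/2}$. Put $M'_t=\sum_{w\text{ fine}}\bar x_t^wW^w$. For $j\in I\in\mathcal I$,
$$|M'_{tj}-M'_{t-1,j}|\le4\sigma\omega_t|I|^{1/2}\sum_{J:\,j\in J\subset I}|J|\le8\sigma\omega_t|I|^{3/2}.\tag{12}$$
There are at most $2\mathcal M$ coarse coefficients of $\xi_t$, each bounded by $\sigma\sqrt{\tilde t}$. Within one $I$, the ratios $|J|/|I|$ sum to one at each scale. Parseval's identity therefore gives
$$\|\xi_t-A^\top M'_t\|^2\le C\sigma^2\,\tilde t\,\mathcal M\log n.\tag{13}$$

*Step 2: restoring nonnegativity.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. With $c_I$ the center of $I$, set
$$V_j=8\sigma\sum_{I\in\mathcal I}|I|^{3/2}\chi\big((j-c_I)/|I|\big).$$
Each summand and its second difference are supported in $3I$. A point $j$ lies in $3I$ for at most three intervals $I$ of each length. If $h$ is the largest such length, then $V_j\le40\sigma h^{3/2}$, while $G_j>\sqrt Lh^{3/2}\log n$. Thus $\varphi_LV\le G$ for large $n$.

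The second difference of each term of $V$ has norm at most $C\sigma$, and at most $C\log n$ terms overlap at any point. Hence
$$\|A^\top V\|^2\le C\sigma^2\mathcal M\log n.\tag{14}$$

Now take
$$M_t=M'_t+(\varphi_t-t\varphi_L/L)\,V.$$
By (12), $M'_t-M'_{t-1}+\omega_tV\ge0$. Therefore $G/L+M_t-M_{t-1}\ge(G-\varphi_LV)/L\ge0$, which is (i). The vector $M_t$ is supported in the union of the sets $3I$, which gives (ii). By (13) and (14), the left side of (iii) is at most $C\tilde tD\Lambda^{1/4}\log^3n\le\tilde tD\Lambda^{1/2}$. ∎

### A.4. Completion of the proof

Given $\mathcal F$, each vector $(g_{ti})_{t\le L}$ is a uniformly random permutation of a fixed vector with entries in $[-\tau,1-\tau]$. By (A1), these permutations are independent over $i$. Hence, for any $\mathcal F$-measurable $w$ with $\|w\|\le1$,
$$\mathbb P\big[\,|\langle w,\xi_t-\xi_s\rangle|>x\ \big|\ \mathcal F\,\big]\le2\exp(-2x^2/|t-s|).\tag{15}$$
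In particular, (11) holds in all phases except with probability $n^{-2}$.

Within phase $k$, define
$$\bar z_t=(1-t/L)\,z^{(k)}+(t/L)\,z^{(k+1)},\qquad z_t=\bar z_t+\xi_t-A^\top M_t.$$
At the ends of the phase these vectors take the values required in Lemma 1(a). By (8),
$$g_t+z_{t-1}-z_t=A^\top(G/L+M_t-M_{t-1})+B/L.$$
The vector in parentheses is nonnegative and vanishes at the kinks of $\hat f_k$. Thus condition (b) of Lemma 1 holds.

It remains to show that $\|z_t\|<\lambda$ for $0<t<L$. By (7),
$$\|\bar z_t\|^2\le\lambda^2-\frac tL\Big(1-\frac tL\Big)\|z^{(k)}-z^{(k+1)}\|^2\le\lambda^2-\frac{\lambda^2\gamma\tilde t}{2L}.$$
The vector $A\bar z_t$ is supported on the kinks listed in (ii), so $\langle\bar z_t,A^\top M_t\rangle=0$. Consequently,
$$\|z_t\|^2\le\lambda^2-\frac{\lambda^2\gamma\tilde t}{2L}+2\langle\bar z_t,\xi_t\rangle+\tilde tD\Lambda^{1/2}.\tag{16}$$
By (2), the last term is strictly less than $\lambda^2\gamma\tilde t/(4L)$.

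Apply (15) with $w=\bar z_t/\lambda$ and $s\in\{0,L\}$. The probability that $2\langle\bar z_t,\xi_t\rangle>\lambda^2\gamma\tilde t/(4L)$ for some phase and some $t$ is at most
$$4(K+1)\sum_{m\ge1}\exp\Big\{-2m\Big(\frac{\lambda\gamma}{8L_{\max}}\Big)^2\Big\}\le4(K+1)\sum_{m\ge1}\Big(\frac{\alpha}{4K}\Big)^{2m}\le\alpha.$$
Outside events of total probability $\alpha+4n^{-2}$, Lemma 1 therefore applies. Every minimizer of (1) is then constant on the true phases and solves the oracle problem. Since (4) and (6) hold for every oracle solution, all true jumps are present and the error bound follows. ∎

## Appendix B. Proofs of Theorems 2 and 3

**Theorem 2(a).** For $K=0$, the oracle fit $\hat f$ minimizes $R_0$ and does not depend on $\lambda$. Lemma 2 and (5) give
$$R_0(f_0)-R_0(\hat f)\le CD,\qquad\|\hat f-f_0\|_\infty\le CD^{-4/3}.\tag{17}$$
So (6) holds, and the construction above applies with $\bar z_t=0$. It gives $\|z_t\|^2\le TD\Lambda^{1/2}<\lambda^2$, and Lemma 1 finishes the proof. ∎

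**Theorem 2(b).** Let $d=\lfloor\zeta D\rfloor$, with a small constant $\zeta$ chosen below. Until then, constants do not depend on $\zeta$. For $m=1,\dots,d$, define the bumps
$$v^m_i=c_0d^{-2}\chi\Big(\frac{8d}{n}\Big(i-\frac n4-\frac{mn}{2d}\Big)\Big).$$
Since $d\le n^{4/5}$, these bumps have disjoint supports away from the boundary, and so do their second differences. For small $c_0$, we have $|Av^m|\le\kappa/n^2$.

Let $t^\circ=\lfloor T/2\rfloor$ and $v=-\sum_m\operatorname{sign}(\langle\xi_{t^\circ},v^m\rangle)v^m$. The curves
$$\beta'_t=f_0+\big(\mathbb 1\{t\le t^\circ\}-t^\circ/T\big)v$$
then belong to $\mathcal C$.

If some minimizer of (1) is constant in time, then the constant sequence $\hat f$ is also a minimizer. The one-sided derivative of $F$ from $\hat f$ towards $\beta'$ is therefore nonnegative.

By Lemma 4, $\hat f$ has at most $2D\Lambda^{1/4}$ kinks. Almost surely no three data points at distinct strikes are collinear, so there are at most $CD\Lambda^{1/4}$ ties $Y_{ti}=\hat f_i$. Only the ties can make the derivative of the loss differ from its linearization by $g$. Hence
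$$0\le\langle S,f_0-\hat f\rangle+\langle\xi_{t^\circ},v\rangle+\lambda\|v\|+CD\Lambda^{1/4}(D^{-4/3}+d^{-2}).$$
By convexity and (17), the first term is at most $CD$. The last term tends to zero. Thus
$$\sum_m|\langle\xi_{t^\circ},v^m\rangle|\le CD+C\lambda\sqrt n\,d^{-2}.\tag{18}$$

Call a strike *balanced* if at least $\kappa^2T/4$ of its errors are below $-\kappa/2$ and at least $\kappa^2T/4$ are above $\kappa/2$. Strikes are balanced independently, each with probability at least $c$. This follows from Chebyshev's inequality for large $T$ and directly from (A2) for bounded $T\ge2$. With probability tending to one, the flat part of every bump therefore contains at least $cn/d$ balanced strikes.

At a balanced strike, (6) shows that $g_{ti}$ takes each of the values $-\tau$ and $1-\tau$ at least $cT$ times. Hence $\operatorname{Var}(\xi_{t^\circ i}\mid\mathcal F)\ge cT$.

Given $\mathcal F$, the variables $\langle\xi_{t^\circ},v^m\rangle$ are independent and centered, with variances at least $cTnd^{-5}$. By (15), they are sub-Gaussian on the same scale. Their absolute values thus have means at least $c\sqrt{Tn}\,d^{-5/2}$. By Chebyshev's inequality, with probability tending to one, the left side of (18) is at least
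$$c\sqrt{Tn}\,d^{-3/2}\ge c\zeta^{-3/2}D.$$
Choose $\zeta$ so small that the term $CD$ in (18) is at most half of this lower bound. Then $\lambda\ge c\sqrt{Td}$, which proves (b). ∎

**Theorems 2(c) and 3(b).** Without constraints, a minimizer admits subgradients $g_t$ and vectors $z_t$ with $z_0=z_T=0$, $z_t-z_{t-1}=g_t$ and $\|z_t\|\le\lambda$. The last inequality is an equality at a jump.

Suppose that the fit is constant on a true phase of length $L\ge2$, and let $S=\sum_tg_t$ over that phase. If $r_{ti}$ is the rank of $Y_{ti}$ among the observations of the phase at strike $i$, then
$$g_{ti}=\min\{1,(\tau L+S_i-r_{ti}+1)_+\}-\tau.$$
Let $g^\circ_{ti}$ be the same expression with $S_i=0$. Then $\sum_t|g_{ti}-g^\circ_{ti}|=|S_i|$.

The vectors $(g^\circ_{ti})_t$ are independent random permutations of one centered vector. All but at most one of its entries have absolute value at least $\kappa^2$. Their sums $\xi^\circ_i$ over the first $\lfloor L/2\rfloor$ dates thus have variance at least $cL$ and fourth moment at most $CL^2$. Hence $\|\xi^\circ\|\ge c\sqrt{nL}$ with probability tending to one. This event does not depend on $\lambda$.

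In Theorem 2(c), a constant minimizer has $S=0$, which forces $\lambda\ge\|\xi^\circ\|$.

In Theorem 3(b), exact recovery gives $\lambda=\|z_1\|=\|g_1\|\le\sqrt n$, and $S=-g_1$ on the second phase. At the middle of that phase, $\|z_t\|\ge c\sqrt{n(T-1)}-2\sqrt n$. This exceeds $\lambda$ when $T\ge T_0$, a contradiction. ∎

**Theorem 3(a).** Constants may now depend on $T$. Appendix A uses independence over time in four places, which we treat in turn.

1. Lemma 2 and (U1) follow by applying them to each date separately and adding. Since $\lambda\ge\sqrt{TD}$ for large $n$, relations (4)–(8) follow as before.

2. In Lemma 3, (A1′) implies that $N_i(y)$ takes each of the values $0$ and $L$ with probability at least $c$. With a fixed positive probability, it can therefore be generated as a fair coin with these two values. This gives $Q\ge c\ell\ge c'L\ell$ coins. The rest of Lemma 3, and hence (U2) and Lemma 4, are unchanged.

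3. Condition (11) is trivial for the unit vectors at points of $\mathcal U$. Any other $w\in\mathcal B$ is supported in some $I\in\mathcal I$, on which $\hat f_k$ is affine. Bracket $\hat f_k$ on $I$ by affine $y^\pm\in\mathcal P$ at distance at most $n^{-8}$. By (U1), $g_{ti}$ differs from $\mathbb 1\{Y_{ti}\le y^+(i)\}-\tau$ at no more than $C\log n$ points of $I$. For dates $s,t$ in one phase and fixed $w$ and $y^+$, the sum
$$\sum_iw_i\big(\mathbb 1\{Y_{ti}\le y^+(i)\}-\mathbb 1\{Y_{si}\le y^+(i)\}\big)$$
has independent centered terms. Apply Hoeffding's inequality and a union bound over $\mathcal P$ and the $O(n)$ possible vectors $w$. This gives $|\langle w,g_t-g_s\rangle|\le C\sqrt{\log n}$ except with probability $n^{-2}$. Since $T$ is fixed, (11) follows.

4. In (16), orthogonality and Lemma 5(iii) give
$$|\langle\bar z_t,\xi_t\rangle|=|\langle\bar z_t,\xi_t-A^\top M_t\rangle|\le C\lambda n^{1/10}\Lambda^{1/4}=o(\lambda^2\gamma).$$
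The last term of (16) is also $o(\lambda^2\gamma)$. Thus $\|z_t\|<\lambda$ inside each phase.

The proof now ends as in Section A.4. ∎

## References

[1] B. Alpert, A class of bases in $L^2$ for the sparse representation of integral operators, *SIAM J. Math. Anal.* 24 (1993).

[2] K. Bleakley, J.-P. Vert, The group fused Lasso for multiple change-point detection, arXiv:1106.4199 (2011).

[3] E. M. Bronshtein, ε-entropy of convex sets and functions, *Siberian Math. J.* 17 (1976).

[4] G. Ciuperca, M. Maciak, Change-point detection in a linear model by adaptive fused quantile method, arXiv:1901.09607 (2019).

[5] P. Groeneboom, G. Jongbloed, J. A. Wellner, Estimation of a convex function: characterizations and asymptotic theory, *Ann. Statist.* 29 (2001).

[6] A. Guntuboyina, B. Sen, Global risk bounds and adaptation in univariate convex regression, *Probab. Theory Related Fields* 163 (2015).

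[7] Z. Harchaoui, C. Lévy-Leduc, Multiple change-point estimation with a total variation penalty, *J. Amer. Statist. Assoc.* 105 (2010).

[8] W. Hoeffding, Probability inequalities for sums of bounded random variables, *J. Amer. Statist. Assoc.* 58 (1963).

[9] H. Liu, C. Gao, R. J. Samworth, Minimax rates in sparse, high-dimensional change point detection, *Ann. Statist.* 49 (2021).

[10] M. Maciak, Quantile LASSO with changepoints in panel data models applied to option pricing, arXiv:1909.10271 (2019).

[11] J. Qian, J. Jia, On pattern recovery of the fused Lasso, arXiv:1211.5194 (2012).

[12] J. Qian, L. Su, Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso, *J. Econometrics* 191 (2016).

[13] C. R. Rojas, B. Wahlberg, On change point detection using the fused lasso method, arXiv:1401.5408 (2014).

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).

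[15] M. J. Wainwright, Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), *IEEE Trans. Inform. Theory* 55 (2009).
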